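\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\hb}{\widehat{\boldsymbol{\beta}}_h}
\newcommand{\dd}{\boldsymbol{\delta}}
\newcommand{\hd}{\widehat{\boldsymbol{\delta}}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Ch}{\mathcal{C}_{\tau,h}^{\gamma}}
\newcommand{\kloc}{\kappa_{\mathrm{loc}}}

\title{A Short Proof of the Error Bounds for Sparse Smoothed\\
Hybrid Quantile--Expectile Regression}
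\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atanane, Mkhadri and Oualkacha recently gave high-probability $L_1$ and $L_2$ error bounds for Lasso-penalized smooth hybrid quantile--expectile regression. Their argument rests on a local restricted strong convexity theorem at the scale of the bandwidth. We give a short, self-contained proof that bypasses this theorem by bounding the Taylor remainder of the loss from below with two tangent lines. The proof covers every mixing weight and needs neither a restricted eigenvalue assumption nor a lower bound on the bandwidth. If the restricted eigenvalue assumption is kept, the hybrid case follows from Bernstein's inequality and convexity alone. One correction is necessary. The original statement leaves the penalty level unspecified, and it is false under finite variance for the level chosen in its proof. We give a counterexample and a valid range of levels, which contains the original level whenever the bound on the score used in the original proof holds.
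\end{abstract}

\section{Introduction}

In sparse linear models, the effect of the covariates often varies across the distribution of the response, so that the conditional mean is an incomplete summary. Quantile regression \citep{KB1978} and expectile regression \citep{NP1987} describe this variation through asymmetric losses. The first loss is piecewise linear and resists outliers. The second is piecewise quadratic and strongly convex.

Hybrid quantile--expectile regression (HQER; \citealp{AMO2025}) mixes the two losses with weights $1-\gamma$ and $\gamma$. \citet{AMO2026} smooth its quantile part by convolution, following \citet{FGH2021} and \citet{TWZ2022}, and add a Lasso penalty of level $\lambda$. Their main result, Theorem~2 of that paper, concerns $\gamma\in(0,1)$ and a target with $q$ nonzero coordinates out of $p$. It states that, with probability at least $1-p^{-1}$, the $L_2$ and $L_1$ errors are at most constant multiples of $\sqrt q\lambda$ and $q\lambda$.

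Their proof, the only one we know, adapts that of \citet{TWZ2022} for $\gamma=0$. Its main step is restricted strong convexity of the empirical loss on a ball whose radius is proportional to the bandwidth $h$. This step selects the observations with errors below $h/2$, smooths a truncated square, and estimates truncated moments, an envelope and a variance. It then combines Bousquet's inequality with symmetrization, contraction and a maximal inequality. A lemma on Bregman divergences transfers the local bound to the estimator.

Quadratic growth is more than the conclusion requires. By convexity, it is enough to show that the objective is too large on a single sphere around the target, and a piecewise linear lower bound on the loss does this. We build one from two tangent lines. It is Lipschitz even though the hybrid loss is not, and its expectation involves the mean score at only three points. The bandwidth plays no role in its fluctuations.

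The other ingredients are known. The decomposition into a score and a remainder, and the resulting cone condition, are standard \citep{BRT2009,NRWY2012}; for expectiles see \citet{GZ2016}. Localization by convexity, combined with contraction, appears in \citet{vdG2008}; see also \citet{CLL2020}. Contraction at the level of exponential moments is used for quantile regression by \citet{BC2011}. These last three papers treat Lipschitz losses, which here means $\gamma=0$. For the squared loss, \citet{Kol2009} obtains curvature from the first absolute moment of the linear predictor by symmetrization and contraction. His argument is the closest to ours, and Lemma~\ref{lem:dev} is a version of his Lemma~4. The principle that a one-sided bound on the remainder suffices for general convex losses is developed by \citet{Men2018}. What we add is the two-tangent bound, which lets one short argument handle both components of the loss.

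Our contributions are the following.
(i) We prove the error bounds with the stated probability and, for fixed $\tau$, the stated dependence of the constants, without using any lemma of \citet{AMO2026}.
(ii) We remove the restricted eigenvalue assumption and the upper bound on the density, replace the lower bounds on $h$ by the weaker condition $n\gtrsim\sigma_x^2q\log(2p)$, and include $\gamma=0$ and $\gamma=1$.
(iii) We show that the original choice of $\lambda$ fails for heavy-tailed errors, and we correct it.

Section~\ref{sec:method} defines the estimator and the two-tangent bound. Section~\ref{sec:theory} states the results and compares them with the original theorem, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\medskip
\noindent\textbf{Notations:} We write $t_+=\max(t,0)$, $t_-=(-t)_+$, $\tau_{\min}=\min(\tau,1-\tau)$ and $\tau_{\max}=1-\tau_{\min}$. The average over the sample is $\En$. For $\Sig=\E(\x\x^\top)$, we let $\mu_p$ be its smallest eigenvalue, $\|\dd\|_{\Sig}^2=\dd^\top\Sig\dd$ and $\sigma_x^2=\max_l\E(x_l^2)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $(q,p,n)$.

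\section{Methodology}\label{sec:method}

Section~\ref{sec:est} recalls the model and the estimator. Section~\ref{sec:tangent} constructs the lower bound on which the proof rests.

\subsection{Penalized Smooth HQER}\label{sec:est}

Fix $\tau\in(0,1)$ and $\gamma\in[0,1]$. Let $\rho_\tau(t)=\tau t_++(1-\tau)t_-$, $\ell_\tau(t)=\tau t_+^2+(1-\tau)t_-^2$ and $\psi_\tau=\ell_\tau'$. We observe $n$ independent copies of $(y,\x)\in\R\times\R^p$, where $p\ge2$, $x_1\equiv1$ and $y=\x^\top\bb^*+\varepsilon$. The model requires $\theta=0$ to minimize the conditional expectation of $(1-\gamma)\rho_\tau(\varepsilon-\theta)+\gamma\ell_\tau(\varepsilon-\theta)$ given $\x$. Under the assumptions below, this is equivalent to the first-order condition
\begin{equation}\label{eq:model}
(1-\gamma)\{\tau-F_{\varepsilon\mid\x}(0)\}+\gamma\,\E\{\psi_\tau(\varepsilon)\mid\x\}=0 .
\end{equation}
For a kernel $k$ with distribution function $\bar k$ and a bandwidth $h>0$, the smoothed loss and its derivative are
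\begin{align*}
\Ch(t)&=(1-\gamma)\int\rho_\tau(t+hw)k(w)\,dw+\gamma\ell_\tau(t),\\
\phi(t)&=(1-\gamma)\{\tau-\bar k(-t/h)\}+\gamma\psi_\tau(t).
\end{align*}
The estimator is any
\begin{equation}\label{eq:est}
\hb\in\arg\min_{\bb\in\R^p}\bigl\{\En\,\Ch(y-\x^\top\bb)+\lambda\|\bb\|_1\bigr\}.
\end{equation}
For $\lambda>0$ the objective is convex and coercive, so a minimizer exists.

\subsection{A Two-Tangent Lower Bound}\label{sec:tangent}

Define the score $\zeta=\phi(\varepsilon)$ and the remainder
\[
R(t)=\Ch(\varepsilon-t)-\Ch(\varepsilon)+\zeta t,
\qquad\text{so that}\qquad
R'(t)=\phi(\varepsilon)-\phi(\varepsilon-t).
\]
The dependence of $R$ on $\varepsilon$ is suppressed. Since $R$ is convex and $R(0)=R'(0)=0$, it is nonnegative and lies above its tangents at $s$ and $-s$, for any $s>0$. Dropping the nonnegative values $R(\pm s)$ from these tangents gives
\begin{equation}\label{eq:minorant}
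R(t)\ \ge\ M_s(t):=R'(s)\,(t-s)_++|R'(-s)|\,(-t-s)_+ ,\qquad t\in\R .
\end{equation}
Clearly $M_s(0)=0$. Since $0\le\bar k\le1$ and $\psi_\tau$ is $2$-Lipschitz, $M_s$ is Lipschitz with constant
\begin{equation}\label{eq:lip}
B=1-\gamma+2\gamma s,
\end{equation}
whatever the values of $\varepsilon$ and $h$.

\section{Statistical Theory}\label{sec:theory}

Section~\ref{sec:bias} bounds the conditional means of $\zeta$ and $M_s$. Section~\ref{sec:main} gives the error bounds. Every assumption below is implied by those of \citet{AMO2026}.

\subsection{Smoothing Bias and Mean Growth}\label{sec:bias}

\begin{assumption}\label{A1}
Almost surely, $\varepsilon$ has a conditional density $f_{\varepsilon\mid\x}$ that is $L_f$-Lipschitz and satisfies $f_{\varepsilon\mid\x}(0)\ge f_{\min}>0$, and $\E(\varepsilon^2\mid\x)\le V_\varepsilon<\infty$.
\end{assumption}

\begin{assumption}\label{A2}
The kernel $k$ is a symmetric probability density with $\kappa_2=\int w^2k(w)\,dw<\infty$ and $\kappa_0=\inf_{|w|\le1}k(w)>0$.
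\end{assumption}

\begin{prop}[Bias and mean growth]\label{prop:pop}
Assume \eqref{eq:model} and Assumptions~\ref{A1}--\ref{A2}, and let $0<h\le f_{\min}/(2L_f)$ and $s>0$. Then, almost surely,
\begin{equation}\label{eq:pop}
|\E(\zeta\mid\x)|\le\tfrac12(1-\gamma)L_f\kappa_2h^2,
\qquad
\E\{M_s(t)\mid\x\}\ge\kappa s(|t|-s)\quad\text{for all }t\in\R,
\end{equation}
with $\kappa=2\gamma\tau_{\min}$. If $s\le f_{\min}/(2L_f)$, one may instead take $\kappa$ equal to
\[
\kloc:=\tfrac12(1-\gamma)\kappa_0f_{\min}+2\gamma\tau_{\min}.
\]
\end{prop}

Thus the expectile component contributes growth at every scale. The quantile component contributes up to the scale $f_{\min}/(2L_f)$, which does not shrink with $h$.

\subsection{Error Bounds for the $L_1$-Penalized Estimator}\label{sec:main}

\begin{assumption}\label{A3}
We have $\mu_p>0$, and there is $a_0\ge1$ such that $\E|\x^\top\dd|^j\le j!\,(a_0\|\dd\|_{\Sig})^j$ for all $\dd\in\R^p$ and all integers $j\ge2$.
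\end{assumption}

\citet{AMO2026} assume $\Prob(|\x^\top\dd|\ge a_0\|\dd\|_{\Sig}\,t)\le a_1e^{-t}$ and then set $a_1=1$. For any $a_1\ge1$, integrating this tail gives Assumption~\ref{A3} with $a_0a_1$ in place of $a_0$.

Let $v$ be any number such that
\begin{equation}\label{eq:v}
v\ge(1-\gamma)\tau_{\min}\qquad\text{and}\qquad \E(\zeta^2\mid\x)\le v^2\quad\text{almost surely}.
\end{equation}
For example, $v=\tau_{\max}(1-\gamma+2\gamma V_\varepsilon^{1/2})$ works, because $|\zeta|\le\tau_{\max}(1-\gamma+2\gamma|\varepsilon|)$. Put
\[
r_n=\sqrt{\frac{\log(2p)}{n}},\quad u=a_0\sigma_xr_n,\quad m=6a_0^3,\quad
A=\frac{2}{\sqrt{\mu_p}}+\frac{L_f\kappa_2}{2}+1,\quad K=\frac{240\,mA}{\tau_{\min}} .
\]

\begin{theorem}[Estimation error bounds]\label{thm:main}
Assume \eqref{eq:model} with a $q$-sparse $\bb^*$, and Assumptions~\ref{A1}--\ref{A3}. Let $T>0$ satisfy $\Prob(|\zeta|>T)\le(4np)^{-1}$, and suppose that
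\begin{equation}\label{eq:cond}
K\sqrt q\,u\le1,\qquad
\lambda\ge3u(v+2Tr_n),\qquad
0<h\le\min\Bigl\{\frac{f_{\min}}{2L_f},\ \sqrt{\sqrt q\lambda}\Bigr\}.
\end{equation}
Choose $\kappa$ in either of the following ways:
\begin{itemize}
\item[(a)] $\kappa=2\gamma\tau_{\min}$, provided $\gamma>0$;
\item[(b)] $\kappa=\kloc$, provided $K\sqrt q\lambda/\kloc\le f_{\min}/(2L_f)$.
\end{itemize}
Then, with probability at least $1-p^{-1}$, every solution of \eqref{eq:est} satisfies
\begin{equation}\label{eq:bounds}
\|\hb-\bb^*\|_2\le\frac{2mK}{\kappa\sqrt{\mu_p}}\,\sqrt q\lambda,
\qquad
\|\hb-\bb^*\|_1\le\frac{6mAK}{\kappa}\,q\lambda .
\end{equation}
For an arbitrary $T>0$ in \eqref{eq:cond}, these bounds hold with probability at least $1-3/(4p)-n\Prob(|\zeta|>T)$.
\end{theorem}

\begin{remark}[The original hypotheses and constants]
Theorem~2 of \citet{AMO2026} has the same upper bound on $h$. It also has two lower bounds, one of which is $h\ge C\sigma_xf_{\min}^{-1}\sqrt q\,r_n$. Since
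\[
1\ge\int(f_{\min}-L_f|t|)_+\,dt=f_{\min}^2/L_f,
\]
these bounds imply $C\sigma_x\sqrt q\,r_n\le1/2$. With $C=a_0K$, this gives the first condition in \eqref{eq:cond}. Choice (a) then yields their conclusion for all $\gamma\in(0,1)$, with constants that depend only on $(L_f,a_0,\mu_p,\kappa_2,\gamma)$ and the fixed level $\tau$. The constants produced by the original proof also depend on $\tau$, and in addition on $f_{\min}$ and the restricted eigenvalue.

Choice (b) gives constants that stay bounded as $\gamma\to0$. Its proviso replaces the requirement in the original proof that the error bound be at most of order $h$. At $\gamma=0$ one can take $v=T=1$ and $\lambda\asymp u$. The proviso then follows from the lower bound on $h$ above with $C$ large, and we recover the rates of \citet{TWZ2022}.
\end{remark}

\begin{remark}[The original penalty level]\label{rem:lambda}
The original statement does not specify $\lambda$. Its proof takes $\lambda_0=4u(v_0+2Lr_n)$, where
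\begin{align*}
v_0^2&=2(1-\gamma)^2\{\tau(1-\tau)+(\tau+1)L_f\kappa_2h^2\}+8\gamma^2\tau_{\max}^2V_\varepsilon,\\
L&=\tau_{\max}(1-\gamma+2\gamma\nu_\varepsilon),\qquad \nu_\varepsilon=\sup_{\x}\E(|\varepsilon|\mid\x).
\end{align*}
By Lemma~\ref{lem:var}, $v_0$ satisfies \eqref{eq:v}. Hence $\lambda_0$ meets the second condition in \eqref{eq:cond} with $T_0=L+v_0/(6r_n)$, and Theorem~\ref{thm:main} applies to this exact level with probability at least
\[
1-3/(4p)-n\Prob(|\zeta|>T_0).
\]
The proof of Lemma~2 in \citet{AMO2026} uses the inequality $|\zeta|\le L$. Whenever that inequality holds, the last term vanishes and we obtain the claimed probability. It fails, however, when $\gamma>0$ and $\varepsilon$ is unbounded. For Gaussian errors, the last term is still at most $1/(4p)$ once $n\gtrsim\log(2p)\log(np)$.
\end{remark}

\begin{remark}[Quantile-centered errors]
The original proofs also use $F_{\varepsilon\mid\x}(0)=\tau$ in place of \eqref{eq:model}, together with a condition implying $4\gamma\tau_{\max}\nu_\varepsilon\le\sqrt q\lambda$. In that setting, the bound on $|\E(\zeta\mid\x)|$ in \eqref{eq:pop} increases by at most $2\gamma\tau_{\max}\nu_\varepsilon\le\sqrt q\lambda/2$. The proof of Theorem~\ref{thm:main} uses \eqref{eq:model} only through this bound, so the theorem remains true with $A+1$ in place of $A$.
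\end{remark}

The next result shows that the tail term in Remark~\ref{rem:lambda} cannot be deleted.

\begin{prop}[Finite variance is not enough for $\lambda_0$]\label{prop:counter}
Let $\tau=\gamma=1/2$ and let $x_2,\dots,x_p$ be independent uniform signs. Let $\varepsilon$ be independent of $\x$, with density $2/\{\pi(1+t^2)^2\}$. Then \eqref{eq:model} and Assumptions~\ref{A1} and~\ref{A3} hold with absolute constants. There is an absolute constant $c>0$ such that, for all $\bb^*$, $h>0$ and $0<\lambda\le1/4$,
\[
\Prob\bigl(\|\hb-\bb^*\|_1>1\ \big|\ \x_1,\dots,\x_n\bigr)\ge c\,n^{-2}.
\]
\end{prop}

Take $q=1$, $p=n^3$ and $h=r_n^{1/2}$. For large $n$, the original bandwidth conditions hold with $\lambda=\lambda_0\asymp r_n$, yet the $L_1$ bound fails with probability greater than $1/p$. It fails in the same way for every deterministic sequence $\lambda\to0$. Since the failure occurs for each realization of the design, a restricted eigenvalue condition does not prevent it.

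\section{Conclusion}\label{sec:concl}

The error bounds for penalized smooth HQER follow from a bound on the score and a piecewise linear lower bound on the remainder. Local strong convexity of the empirical loss is not needed, and the bandwidth may be arbitrarily small. We have not optimized the numerical constants. When $\gamma>0$, the estimator inherits the sensitivity of least squares to a single large error, so a guarantee at confidence $1-p^{-1}$ must take the tail of the score into account.

\appendix
\section{Appendix}

We prove the results in the order in which they were stated. The external tools are Bernstein's inequality, symmetrization and contraction, all stated in Section~\ref{sec:aux}.

\subsection{Proof of Proposition~\ref{prop:pop}}

Condition on $\x$, and write $F$ and $f$ for the conditional distribution function and density of $\varepsilon$. Put
\[
G(t)=\E\{\bar k((t-\varepsilon)/h)\mid\x\}=\int F(t-hw)k(w)\,dw .
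\]
By \eqref{eq:model}, $\E(\zeta\mid\x)=(1-\gamma)\{F(0)-G(0)\}$. The bias bound follows from $\int wk(w)\,dw=0$ and $|F(-hw)-F(0)+hwf(0)|\le L_fh^2w^2/2$.

Since $\bar k$ is nondecreasing and $\psi_\tau$ has slope at least $2\tau_{\min}$,
\[
\E\{|R'(\pm s)|\mid\x\}\ge(1-\gamma)|G(\pm s)-G(0)|+2\gamma\tau_{\min}s .
\]
Moreover, for $|t|\le f_{\min}/(2L_f)$,
\[
G'(t)\ge\kappa_0\int_{-1}^1f(t-hw)\,dw\ge\kappa_0(2f_{\min}-2L_f|t|-L_fh)\ge\tfrac12\kappa_0f_{\min}.
\]
For either value of $\kappa$, both coefficients in \eqref{eq:minorant} therefore have conditional mean at least $\kappa s$. Hence $\E\{M_s(t)\mid\x\}\ge\kappa s(|t|-s)_+$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We prove the statement for arbitrary $T$, which contains the other one. We may assume $\Prob(|\zeta|>T)\le1/n$, since otherwise there is nothing to prove. Note that $\sigma_x\ge1$, and that \eqref{eq:cond} forces $q\ge1$ and $\lambda>0$. Write $\hd=\hb-\bb^*$.

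\medskip
\noindent\textbf{(i) The score.}
Let $\tilde\zeta=\zeta\,\mathbf 1\{|\zeta|\le T\}$. For each $l$ we have $\E(\tilde\zeta x_l)^2\le(a_0\sigma_xv)^2$ and, for $j\ge3$,
\[
\E|\tilde\zeta x_l|^j\le T^{j-2}v^2\,j!\,(a_0\sigma_x)^j\le\frac{j!}{2}(a_0\sigma_xv)^2(2a_0\sigma_xT)^{j-2}.
\]
Apply Bernstein's inequality with $t=2\log(2p)$ to each coordinate. By a union bound, outside an event of probability at most $1/(2p)+n\Prob(|\zeta|>T)$, we have $\tilde\zeta_i=\zeta_i$ for all $i$ and
\[
\|(\En-\E)\tilde\zeta\x\|_\infty\le2u(v+2Tr_n)\le2\lambda/3 .
\]
By \eqref{eq:pop} and the Cauchy--Schwarz inequality,
\[
|\E\,\tilde\zeta\x^\top\dd|\le\bigl\{\tfrac12L_f\kappa_2h^2+v\,\Prob(|\zeta|>T)^{1/2}\bigr\}\|\dd\|_{\Sig}.
\]
Since $h^2\le\sqrt q\lambda$ and $v/\sqrt n\le\lambda$, we obtain, for all $\dd\in\R^p$,
\begin{equation}\label{eq:score}
\En\,\zeta\x^\top\dd\le\tfrac23\lambda\|\dd\|_1+\bigl(\tfrac12L_f\kappa_2+1\bigr)\sqrt q\lambda\|\dd\|_{\Sig}.
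\end{equation}

\noindent\textbf{(ii) The basic inequality.}
Let $\dd$ lie on the segment from $\boldsymbol 0$ to $\hd$. By convexity, the objective in \eqref{eq:est} is no larger at $\bb^*+\dd$ than at $\bb^*$. With $\mathcal Q$ the support of $\bb^*$, this gives
\[
\En R(\x^\top\dd)-\En\,\zeta\x^\top\dd\le\lambda\bigl(\|\bb^*\|_1-\|\bb^*+\dd\|_1\bigr)\le2\lambda\|\dd_{\mathcal Q}\|_1-\lambda\|\dd\|_1 .
\]
Adding \eqref{eq:score} and using $\|\dd_{\mathcal Q}\|_1\le\sqrt{q/\mu_p}\,\|\dd\|_{\Sig}$ yields
\begin{equation}\label{eq:basic}
\En R(\x^\top\dd)+\tfrac13\lambda\|\dd\|_1\le A\sqrt q\lambda\|\dd\|_{\Sig}.
\end{equation}
As $R\ge0$, it follows that $\|\dd\|_1\le3A\sqrt q\|\dd\|_{\Sig}$. Also $\|\dd\|_2\le\mu_p^{-1/2}\|\dd\|_{\Sig}$. To prove \eqref{eq:bounds}, it therefore suffices to show that
\[
\|\hd\|_{\Sig}\le2ms,\qquad\text{where } s=K\sqrt q\lambda/\kappa .
\]

\noindent\textbf{(iii) One sphere.}
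By the Cauchy--Schwarz inequality, $\|\dd\|_{\Sig}^4\le\E|\x^\top\dd|\;\E|\x^\top\dd|^3$, so Assumption~\ref{A3} gives $\E|\x^\top\dd|\ge\|\dd\|_{\Sig}/m$. Proposition~\ref{prop:pop} applies to this $s$ in both cases (a) and (b). Hence every fixed $\dd$ with $\|\dd\|_{\Sig}=2ms$ satisfies
\[
\E M_s(\x^\top\dd)\ge\kappa s(2s-s)=\kappa s^2 .
\]
Let $\varrho=6mA\sqrt q\,s$, and note that $r_n\le1/K\le1/2$. By \eqref{eq:lip} and Lemma~\ref{lem:dev}, outside a further event of probability at most $1/(4p)$,
\[
\sup_{\|\dd\|_1\le\varrho}|(\En-\E)M_s(\x^\top\dd)|\le20B\varrho u .
\]
Suppose that $\|\hd\|_{\Sig}>2ms$, and take the point $\dd$ of the segment with $\|\dd\|_{\Sig}=2ms$. By \eqref{eq:basic} and \eqref{eq:minorant}, $\|\dd\|_1\le\varrho$ and $\En M_s(\x^\top\dd)\le\lambda\varrho/3$. The last two displays then give $\kappa s^2\le\varrho(\lambda/3+20Bu)$. Since $\varrho=K\tau_{\min}\sqrt q\,s/40$, this reads
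\[
\kappa s\le K\sqrt q\Bigl\{\frac{\tau_{\min}\lambda}{120}+\frac{(1-\gamma)\tau_{\min}u}{2}+\gamma\tau_{\min}su\Bigr\}.
\]
Now use $K\sqrt q\lambda=\kappa s$ for the first two terms, together with $(1-\gamma)\tau_{\min}u\le vu\le\lambda/3$. For the third, use $K\sqrt q\,u\le1$ and $\gamma\tau_{\min}\le\kappa/2$. The right-hand side is at most $(\frac1{120}+\frac16+\frac12)\kappa s<\kappa s$, a contradiction. \qed

\begin{remark}[Step (iii) under the original assumptions]
Suppose, as \citet{AMO2026} do, that $\gamma>0$ and that a restricted eigenvalue condition holds, here $\En(\x^\top\dd)^2\ge\kappa_{\mathrm{RE}}\|\dd\|_{\Sig}^2$ on the cone $\|\dd\|_1\le3A\sqrt q\|\dd\|_{\Sig}$. Since $R(t)\ge\gamma\tau_{\min}t^2$, inequality \eqref{eq:basic} at $\dd=\hd$ gives directly
\[
\|\hd\|_{\Sig}\le\frac{A\sqrt q\lambda}{\gamma\tau_{\min}\kappa_{\mathrm{RE}}}.
\]
This needs neither Lemma~\ref{lem:dev} nor the first condition in \eqref{eq:cond}. The purpose of step (iii) is to remove the restricted eigenvalue condition and to allow $\gamma\to0$.
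\end{remark}

\subsection{Proof of Proposition~\ref{prop:counter}}

The argument uses the familiar effect of one large observation on a sample mean; compare \citet{Cat2012}. The density is symmetric and Lipschitz, is positive at zero, and has variance one. This gives \eqref{eq:model} and Assumption~\ref{A1}. The matrix $\Sig$ is the identity, and $|\x^\top\dd|$ is distributed as the absolute value of a Rademacher sum. It therefore has sub-Gaussian tails, which gives Assumption~\ref{A3}.

Here $|\phi(t)-t/2|\le1/4$ and $|\x_i^\top\hd|\le\|\hd\|_1$. Optimality in the intercept gives $|\En\phi(\varepsilon-\x^\top\hd)|\le\lambda\le1/4$. Consequently,
\[
\|\hd\|_1\ge|\En\varepsilon|-1 .
\]
Given $|\varepsilon_1|,\dots,|\varepsilon_n|$, the signs of the errors are independent and uniform. With conditional probability at least $1/2$, the error of largest modulus and the sum of the others do not have opposite signs. Hence
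\[
\Prob(|\En\varepsilon|>2)\ge\tfrac12\,\Prob\bigl(\max_i|\varepsilon_i|>2n\bigr)\ge c\,n^{-2},
\]
because $\Prob(|\varepsilon|>2n)\asymp n^{-3}$. The event $\{|\En\varepsilon|>2\}$ is independent of the design. \qed

\subsection{Auxiliary lemmas}\label{sec:aux}

We use three textbook inequalities. Below, $e_1,\dots,e_n$ are independent uniform signs, independent of the data, and $\Phi:[0,\infty)\to[0,\infty)$ is convex and increasing.

\smallskip
\noindent\emph{Bernstein's inequality} \citep[Theorem~2.10]{BLM2013}. If $\E X^2\le\sigma^2$ and $\E|X|^j\le\frac{j!}{2}\sigma^2b^{j-2}$ for all integers $j\ge3$, then $|(\En-\E)X|\le\sigma\sqrt{2t/n}+bt/n$ with probability at least $1-2e^{-t}$.

\smallskip
\noindent\emph{Symmetrization} \citep[Lemma~2.3.1]{vdVW1996}. For i.i.d.\ $X_1,\dots,X_n$ and a countable class of integrable functions $g$,
\[
\E\,\Phi\Bigl(\sup_g\Bigl|\sum_i\{g(X_i)-\E g(X_i)\}\Bigr|\Bigr)\le\E\,\Phi\Bigl(2\sup_g\Bigl|\sum_ie_ig(X_i)\Bigr|\Bigr).
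\]

\noindent\emph{Contraction} \citep[Theorem~4.12]{LT1991}. If $\mathcal T\subset\R^n$ is bounded and each $g_i:\R\to\R$ is $1$-Lipschitz with $g_i(0)=0$, then
\[
\E\,\Phi\Bigl(\tfrac12\sup_{\boldsymbol t\in\mathcal T}\Bigl|\sum_ie_ig_i(t_i)\Bigr|\Bigr)\le\E\,\Phi\Bigl(\sup_{\boldsymbol t\in\mathcal T}\Bigl|\sum_ie_it_i\Bigr|\Bigr).
\]

\begin{lemma}\label{lem:dev}
Suppose that Assumption~\ref{A3} holds and $r_n^2\le1/2$, and let $B,\varrho>0$. Let $g(t,\varepsilon)$ be measurable and $B$-Lipschitz in $t$, with $g(0,\varepsilon)=0$. Then, with probability at least $1-(2p)^{-2}$,
\[
Z:=\sup_{\|\dd\|_1\le\varrho}|(\En-\E)g(\x^\top\dd,\varepsilon)|\le20B\varrho u .
\]
\end{lemma}

\subsection*{Proof of Lemma~\ref{lem:dev}}
By continuity, the supremum may be taken over a countable set. Let $\theta=r_n/(a_0\sigma_x)$. Assumption~\ref{A3} gives $\E\cosh(\theta x_l)\le\sum_{j\ge0}r_n^{2j}\le e^{2r_n^2}$. Apply symmetrization, then contraction conditionally on the data, and then H\"older's inequality:
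\[
\E\exp\Bigl(\frac{\theta nZ}{4B\varrho}\Bigr)
\le\E\exp\Bigl(\theta\Bigl\|\sum_ie_i\x_i\Bigr\|_\infty\Bigr)
\le2\sum_{l=1}^p\{\E\cosh(\theta x_l)\}^n\le(2p)^3 .
\]
If $Z>20B\varrho u$, the exponent on the left exceeds $5nr_n^2=5\log(2p)$. Markov's inequality finishes the proof. \qed

\medskip
The last lemma is not used in the proof of Theorem~\ref{thm:main}. It serves only to match the exact constant of $\lambda_0$ in Remark~\ref{rem:lambda}.

\begin{lemma}\label{lem:var}
Under the hypotheses of Proposition~\ref{prop:pop}, the number $v_0$ satisfies \eqref{eq:v}.
\end{lemma}

\subsection*{Proof of Lemma~\ref{lem:var}}
Put $a=1-\gamma$, $\omega=\tau(1-\tau)$, $d=|2\tau-1|$, $b=L_f\kappa_2h^2/2$ and $w=2\gamma V_\varepsilon^{1/2}$. Clearly $v_0\ge a\sqrt\omega\ge a\tau_{\min}$. With $W=a+2\gamma|\varepsilon|$ we have $-(1-\tau)W\le\zeta\le\tau W$, and hence $\zeta^2\le\omega W^2+(2\tau-1)W\zeta$. Take conditional expectations, and use \eqref{eq:pop} and the Cauchy--Schwarz inequality. For $z=\E(\zeta^2\mid\x)^{1/2}$, this gives
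\[
z(z-dw)\le\omega(a+w)^2+a^2b .
\]
Let $z_0=a\sqrt{\omega+b}+\tau_{\max}w$, so that $z_0\ge dw$. Since $\sqrt\omega\ge2\omega$,
\[
z_0(z_0-dw)=a^2(\omega+b)+aw\sqrt{\omega+b}+\omega w^2\ge\omega(a+w)^2+a^2b .
\]
Therefore $z\le z_0$, and $z_0^2\le2a^2(\omega+b)+2\tau_{\max}^2w^2\le v_0^2$. \qed

\end{document}
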